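# Laminar Duals and Intersections of Generalized Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Király, Pap and Pritchard proved that a packing-covering system defines a generalized polymatroid whenever every bounded objective has an optimal dual with laminar support. The intersection of two generalized polymatroids has optimal duals supported on two laminar families. We show that the converse of this second statement fails by an exponential margin, in two ways.

First, some $n$-dimensional 0/1 polytopes with such duals are affine images of an intersection of two generalized polymatroids only if $2^{\Omega(n)}$ variables are used. They are copies of stable set polytopes of certain bounded-degree bipartite graphs, so these polytopes also need exponentially many arcs as images of submodular flow polyhedra. Second, if additional variables are not allowed, one exceptional set in the dual is enough: there are independence systems on $n$ elements whose duals are laminar apart from one set, but which need $2^{\Omega(n)}$ matroids or generalized polymatroids. We also answer a question of the same authors by showing that testing total dual laminarity is $\Pi_2^P$-complete.

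## 1 Introduction

Edmonds' proof of the polymatroid intersection theorem [2] has two steps. An optimal dual solution is uncrossed until its support is the union of two laminar families, and the incidence matrix of such a union is shown to be totally unimodular. Frank [6] carried this argument over to generalized polymatroids. Three decades later, Frank, Király, Pap and Pritchard [7] showed that for a single laminar family the uncrossing step can be reversed: laminar duals occur only for generalized polymatroids. This paper asks how far their characterization extends.

Let $E$ be a finite set, and let $p:2^E\to\mathbb R\cup\{-\infty\}$ and $b:2^E\to\mathbb R\cup\{+\infty\}$. The associated *packing-covering system* defines the polyhedron

$$Q(p,b)=\{x\in\mathbb R^E \mid p(S)\le x(S)\le b(S)\ \text{ for all } S\subseteq E\}. \tag{1}$$

A *generalized polymatroid*, or *g-polymatroid*, is the empty set or a polyhedron $Q(p,b)$ in which $p$ is supermodular, $b$ is submodular, both vanish on $\varnothing$, and $b(S)-p(T)\ge b(S\setminus T)-p(T\setminus S)$ for all $S,T$.

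The dual of maximizing $cx$ subject to (1) has a nonnegative variable for each finite bound. The *support* of a dual solution consists of the sets that have a positive variable. A family is *laminar* if any two of its members are disjoint or nested. The system is *totally dual laminar* (TDL) if each objective with a finite optimum has an optimal dual with laminar support. By [7, Theorem 2.2], every TDL system defines a g-polymatroid.

### 1.1 Results

The integrality argument works just as well with two laminar families, so we give that case a name.

**Definition 1.1 (TDB).** A packing-covering system is *totally dual bilaminar* (TDB) if each objective with a finite optimum has an optimal dual whose support is the union of two laminar families.

Every TDB system is totally dual integral [2], and the intersection of two g-polymatroids always has a TDB description [6]. The authors of [7] ask for a characterization of these intersections, and of the families of common independent sets of two matroids. In view of their theorem, total dual bilaminarity is the natural candidate.

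If the candidate fails, one could hope for either of two weaker statements. A TDB polyhedron might be a projection of the intersection of two g-polymatroids in a moderately larger space. Or it might be the intersection of a moderate number of g-polymatroids. We refute both.

Write $\operatorname{STAB}(H)$ for the stable set polytope of a graph $H$. Our main result is the following.

**Theorem 1.2.** There is a constant $\gamma>0$ such that, for infinitely many $n$, some bipartite graph $H$ with $n$ vertices and maximum degree six has these properties.

(a) The 0/1 polytope $\{(x,\mathbf 1-x)\mid x\in\operatorname{STAB}(H)\}$ has a TDB description. One of the two laminar families can always be taken from a fixed partition into pairs.

(b) If this polytope, or equivalently $\operatorname{STAB}(H)$, is the image under an affine map of the intersection of two g-polymatroids in $\mathbb R^N$, then $N\ge 2^{\gamma n}$.

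Part (a) holds for every bipartite graph and is proved in Section 2. Part (b) is proved in Section 3. The affine map and the g-polymatroids may have arbitrary real coefficients, and the number of their facets is unrestricted.

Part (b) has a consequence that does not mention laminarity. The polytope $\operatorname{STAB}(H)$ has a totally unimodular description with $O(n)$ rows. Nevertheless, a submodular flow polyhedron that maps onto it needs $2^{\Omega(n)}$ arcs, and so does a capacitated flow polytope (Corollary 3.5).

In Section 4 we allow many g-polymatroids but no additional variables. We construct independence systems on $n$ elements for which every optimal dual is laminar after deleting at most *one* set, and which are not intersections of fewer than $2^{\Omega(n)}$ matroids. For each fixed $\varepsilon>0$ they can be chosen so that exponentially many g-polymatroids are needed even for a relaxation with ratio below $5/4-\varepsilon$ (Theorem 4.1). So the characterization of [7] does not tolerate a single exception in the dual.

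The exponential bounds are optimal up to the constants in the exponents. A polytope with at most $2^n$ vertices is an image of the standard simplex in $\mathbb R^{2^n}$, which is a g-polymatroid. A polyhedron (1) on $n$ variables is an intersection of $2^n$ g-polymatroids, one for each $S$. An independence system needs at most one matroid for each circuit.

Finally, [7] shows that testing whether a given system is TDL is NP-hard, and asks for the exact complexity. In Section 5 we prove that it is $\Pi_2^P$-complete, even when each constraint has at most three variables and the polyhedron is a face of the unit cube.

**Preliminary definitions.** We write $\chi_S$ for the characteristic vector of $S$. In $\mathbb R^N$, the unit vectors are $\chi_1,\dots,\chi_N$, and $\chi_0=\mathbf 0$. The *tangent cone* of a polyhedron $P$ at $x\in P$ is $\{\lambda(x'-x)\mid \lambda\ge0,\ x'\in P\}$. For a bipartite graph $H$, the polytope $\operatorname{STAB}(H)$ is described by $\mathbf 0\le x\le\mathbf 1$ and the inequalities $x_u+x_v\le1$ for the edges $uv$; see [14].

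### 1.2 Related Work

Frank and Tardos [8] showed that the coordinate projections of intersections of two g-polymatroids are exactly the submodular flow polyhedra of Edmonds and Giles [3]. We use one direction of this. A submodular flow polyhedron on $m$ arcs, with or without capacities, is a projection of such an intersection in $\mathbb R^{2m}$, with one coordinate for each end of each arc.

The proof of Theorem 1.2(b) needs only one property of g-polymatroids, which is due to Tomizawa; see [9, Theorem 17.1] and [7, Theorem 1.5].

**Theorem 1.3.** Every tangent cone of a g-polymatroid in $\mathbb R^N$ is generated by vectors of the form $\chi_j-\chi_i$ with distinct $i,j\in\{0,1,\dots,N\}$.

Lower bounds on ordinary extension complexity cannot give Theorem 1.2. Our polytopes have linearly many facets, while a single matroid polytope can have exponential extension complexity [13].

The closest earlier work is by Fiorini and Pashkovich [5]. They prove exponential lower bounds for representing perfect matching and travelling salesman polytopes as projections of *uncapacitated* flow polyhedra. We borrow two devices from that setting: making arc labels nonnegative by potentials, and recombining walks at common nodes. Our choice of where to cut a walk, and the count that follows, are modelled on Razgon's lower bound for read-once branching programs in terms of matching width [12]. Passing to a tangent cone lets us apply these ideas in the presence of capacities and submodular constraints.

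The number of matroids needed to represent an independence system was studied for matchings by Fekete, Firla and Spille [4], and for clique complexes by Kashiwabara, Okamoto and Uno [11]. As in that work, our obstruction in Section 4 is a collection of circuits that cannot share a matroid. Nearly disjoint constraint sets also underlie the matroids of Balcan and Harvey [1]. The new point in Section 4 is that exponentially many such conflicts can coexist with duals that are laminar apart from one set.

## 2 Bilaminar Duals for Stable Sets

Let $H$ be a bipartite graph with vertex set $V$. Introduce a copy $\bar v$ of each $v\in V$, and for $X\subseteq V$ put $\widehat X=X\cup\{\bar v\mid v\in X\}$. Consider the following system on the ground set $\widehat V$:

$$
\begin{aligned}
x_v+x_{\bar v}&=1,\quad 0\le x_v\le 1 &&\text{for } v\in V,\\
x(\{u,v\}\cup\widehat X)&\le 1+|X| &&\text{for each edge } uv \text{ and each } X\subseteq V\setminus\{u,v\}.
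\end{aligned}
\tag{2}
$$

An inequality in the second line is the sum of $x_u+x_v\le1$ and some of the equations. We say that its set *represents* the edge $uv$. Thus (2) defines $\{(x,\mathbf 1-x)\mid x\in\operatorname{STAB}(H)\}$.

**Theorem 2.1.** For every bipartite graph $H$ and every objective, system (2) has an optimal dual supported on the pairs $\{v,\bar v\}$ and one further laminar family. In particular, (2) is TDB.

*Proof.* The main step is to choose the representing sets well.

**Proposition 2.2.** The edges of any forest in $H$ can be represented by the members of a laminar family.

*Proof.* Root each tree of the forest, and let $D(u)$ consist of $u$ and its descendants. We show by induction that the edges of the subtree rooted at $u$ are represented by a laminar family of subsets of $\widehat{D(u)}\setminus\{\bar u\}$. This is trivial for a leaf.

Let $v_1,\dots,v_d$ be the children of $u$. Represent the edge $uv_i$ by

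$$S_i=\{u\}\cup\Big(\widehat{D(v_1)}\cup\dots\cup\widehat{D(v_i)}\Big)\setminus\{\bar v_i\}.$$

This set consists of $u$, $v_i$ and complete pairs, as required, and $S_1\subset\dots\subset S_d\subseteq\widehat{D(u)}\setminus\{\bar u\}$.

The sets supplied by induction for $v_j$ lie in $\widehat{D(v_j)}\setminus\{\bar v_j\}$. They are therefore contained in $S_i$ when $j\le i$, and disjoint from $S_i$ when $j>i$. Sets supplied for different children are disjoint. This completes the induction, and sets from different trees are disjoint as well. $\square$

Now let $c$ be an objective. After subtracting a linear combination of the equations, we may assume that $c_{\bar v}=0$ for all $v$. Choose an optimal dual for maximizing $cx$ over the usual description of $\operatorname{STAB}(H)$. By Carathéodory's theorem, we may assume that the rows it uses are linearly independent. The rows of an even cycle are dependent, so the edges it uses form a forest.

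Move the multiplier of each of these edges to the representing set given by Proposition 2.2. This changes both sides of the combined inequality by the same combination of equations. We cancel the change with the multipliers of those equations, which are unrestricted in sign.

The result is an optimal dual for (2). Apart from pairs $\{v,\bar v\}$, its support consists of the representing sets and singletons, and these form a laminar family. $\square$

## 3 Projections of Two Generalized Polymatroids

Let $G$ be a connected graph with vertex set $V$ and at least one edge. Its *matching width* [12] is the largest $w$ such that every linear order of $V$ has a prefix $X$ with $w$ pairwise disjoint edges between $X$ and $V\setminus X$.

We define a bipartite graph $H(G)$ with sides $A$ and $B$. Let $A=V\times\{0,1\}$. For each edge $uv$ of $G$ and each $i,j\in\{0,1\}$, the side $B$ has a vertex of degree two, adjacent to $(u,i)$ and $(v,j)$.

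**Theorem 3.1.** Let $G$ be connected, with matching width $w\ge1$. If $\operatorname{STAB}(H(G))$ is an affine image of the intersection of two g-polymatroids in $\mathbb R^N$, then

$$2(N+1)^3\ge(4/3)^w.$$

*Proof.* Suppose that $\operatorname{STAB}(H(G))=\pi(Q_1\cap Q_2)$, and let $L$ be the linear part of $\pi$.

**Overview.** We describe one tangent cone of the stable set polytope by the closed walks of a digraph on $N+1$ nodes. Each word in $\{0,1\}^V$ gives an extreme ray of this cone, and hence a directed cycle. Two cycles with two nodes in common can be recombined, and the resulting walks must again give vectors of the cone. For suitably chosen nodes, this forces the two words to agree in many places.

The tangent cone of $\operatorname{STAB}(H(G))$ at the vertex $\chi_B$ is

$$K=\{d\in\mathbb R^{A\cup B}\mid d_a\ge0 \text{ for } a\in A,\ \ d_a+d_e\le0\text{ for adjacent } a\in A,\ e\in B\}. \tag{3}$$

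The remaining tight constraints give $d_e\le0$ for $e\in B$, which follows from (3).

**Proposition 3.2.** There is a digraph with $N+1$ nodes and at most $2N(N+1)$ arcs, with a label $g(\alpha)\in\mathbb R^{A\cup B}$ on each arc $\alpha$, such that

$$K=\Big\{\sum_\alpha\varphi(\alpha)g(\alpha)\ \Big|\ \varphi\text{ is a nonnegative circulation}\Big\}.$$

*Proof.* Choose a point of $Q_1\cap Q_2$ that $\pi$ maps to $\chi_B$, and let $K_1,K_2$ be the tangent cones of $Q_1,Q_2$ at that point. The tangent cone of $Q_1\cap Q_2$ there is $K_1\cap K_2$, so $K=L(K_1\cap K_2)$.

Take generators as in Theorem 1.3, and use the nodes $0,1,\dots,N$.

- For each generator $\chi_j-\chi_i$ of $K_1$, add an arc from $i$ to $j$ with label $L(\chi_j-\chi_i)$.
- For each generator $\chi_j-\chi_i$ of $K_2$, add an arc from $j$ to $i$ with label $\mathbf 0$.

Nonnegative weights on the arcs specify one vector of $K_1$ and one of $K_2$. These vectors are equal exactly when flow is conserved at the nodes $1,\dots,N$, and conservation at node $0$ then follows. $\square$

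For a directed walk $W$, let $g(W)$ be the sum of its labels, counted with multiplicity. By Proposition 3.2, $g(W)\in K$ whenever $W$ is closed.

In particular, for each $a\in A$ the arc lengths $g(\alpha)_a$ admit no negative cycle. Adding the differences of a suitable node potential therefore gives lengths $\ell_a(\alpha)\ge0$ such that

$$\ell_a(W)=g(W)_a\qquad\text{for every closed walk } W. \tag{4}$$

For a word $\omega\in\{0,1\}^V$, put $U_\omega=\{(v,\omega_v)\mid v\in V\}$. Let $d^\omega$ be $1$ on $U_\omega$, $-1$ on the neighbours of $U_\omega$, and $0$ elsewhere. Then $d^\omega\in K$.

**Proposition 3.3.** For every $\omega$ there is a directed cycle $C_\omega$ such that $g(C_\omega)$ is a positive multiple of $d^\omega$.

*Proof.* Decompose a circulation representing $d^\omega$ into directed cycles with positive weights. Let $d=g(C)$ for one of these cycles. All the summands lie in $K$, so every inequality of (3) that is tight at $d^\omega$ is tight at $d$.

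It follows that $d$ vanishes on $A\setminus U_\omega$, and on the vertices of $B$ with no neighbour in $U_\omega$. It also follows that $d_e=-d_a$ whenever $e\in B$ is adjacent to $a\in U_\omega$. For each edge $uv$ of $G$, the vertices $(u,\omega_u)$ and $(v,\omega_v)$ have a common neighbour, so $d$ has the same value on them. Since $G$ is connected, $d$ is constant on $U_\omega$.

Hence $d$ is a nonnegative multiple of $d^\omega$. The multiple is positive for at least one of the cycles. $\square$

By (4) and the nonnegativity of $\ell_a$,

$$\text{some arc }\alpha\text{ of } C_\omega\text{ has }\ell_a(\alpha)>0\quad\Longleftrightarrow\quad a\in U_\omega. \tag{5}$$

We now attach a signature to each word $\omega$. Choose a node $s$ of $C_\omega$, and list the arcs of the cycle as $\alpha_1,\alpha_2,\dots$, starting at $s$. For $v\in V$, let $\tau(v)$ be the first index $i$ with $\ell_{(v,\omega_v)}(\alpha_i)>0$.

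Order $V$ by $\tau$, breaking ties arbitrarily. Some prefix $X$ is joined to $V\setminus X$ by a matching $M_\omega$ with $w$ edges. Put $t=\max_{u\in X}\tau(u)$. Then the ends of each edge $uv\in M_\omega$ can be named so that

$$\tau(u)\le t\le\tau(v). \tag{6}$$

The *signature* of $\omega$ is the pair $(s,\alpha_t)$, consisting of a node and an arc.

**Proposition 3.4.** If $\omega'$ has the same signature as $\omega$, then $\omega'$ agrees with $\omega$ on at least one end of every edge of $M_\omega$.

*Proof.* Suppose that the words differ at both ends of $uv\in M_\omega$, named as in (6). Let $a=(u,\omega_u)$ and $a'=(v,\omega_v)$, and let $e\in B$ be their common neighbour.

Neither $a$ nor $a'$ lies in $U_{\omega'}$. By (5), both $\ell_a$ and $\ell_{a'}$ vanish on every arc of $C_{\omega'}$. One of these arcs is $\alpha_t$, so $\tau(u)<t$.

Both cycles pass through $s$ and through the tail of $\alpha_t$. Let $W$ be the closed walk that follows $\alpha_1,\dots,\alpha_{t-1}$ and then follows $C_{\omega'}$, beginning with $\alpha_t$, back to $s$. The remaining parts of the two cycles form a closed walk $W'$. Thus $g(W)$ and $g(W')$ lie in $K$, and their sum is a positive combination of $d^\omega$ and $d^{\omega'}$.

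On the coordinates $(a,a',e)$, the vector $d^\omega$ equals $(1,1,-1)$ and $d^{\omega'}$ equals $(0,0,0)$. So the inequalities $d_a+d_e\le0$ and $d_{a'}+d_e\le0$ are tight at $g(W)+g(W')$, and therefore at $g(W)$. This gives $g(W)_a=g(W)_{a'}$.

On the other hand, (4) gives

$$g(W)_a=\sum_{i<t}\ell_a(\alpha_i)>0,\qquad g(W)_{a'}=\sum_{i<t}\ell_{a'}(\alpha_i)=0,$$

because $\tau(u)<t\le\tau(v)$. This is a contradiction. $\square$

The edges of $M_\omega$ are disjoint, so at most a fraction $(3/4)^w$ of all words have the signature of any given $\omega$. There are at most $(N+1)\cdot2N(N+1)$ signatures. This completes the proof of Theorem 3.1. $\square$

*Proof of Theorem 1.2.* There are a constant $\eta>0$ and infinitely many cubic graphs in which at least $\eta|X|$ edges leave every set $X$ of at most half the vertices; see [10]. Let $G$ be such a graph, with $k$ vertices. It is connected, and $k$ is even.

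In any order of its vertices, at least $\eta k/2$ edges leave the first half. They form a bipartite graph of maximum degree at most three, so by Kőnig's edge-colouring theorem they contain a matching of size at least $\eta k/6$.

The graph $H=H(G)$ has $n=8k$ vertices and maximum degree six. Part (a) follows from Theorem 2.1. Theorem 3.1 gives $2(N+1)^3\ge(4/3)^{\eta n/48}$, which implies (b) for a suitable $\gamma$ once $n$ is large. $\square$

Together with the representation of Frank and Tardos recalled in Section 1.2, this yields the following.

**Corollary 3.5.** For the graphs $H$ of Theorem 1.2, every submodular flow polyhedron that has $\operatorname{STAB}(H)$ as an affine image has $2^{\Omega(n)}$ arcs. In particular, this holds for network flow polytopes with arbitrary capacities.

**Remark.** With three g-polymatroids, $O(n)$ variables suffice for the same polytopes. Replace each $a\in A$ by a path on eleven vertices, and attach the six edges at $a$ to the six odd-numbered vertices of the path. Impose $x_u+x_v=1$ on the path edges, so that these six vertices have equal values.

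The new graph is bipartite with maximum degree three, so its edges split into three matchings. The constraints of one matching, together with $\mathbf 0\le x\le\mathbf 1$, define a direct product of g-polymatroids on at most two variables each. Such a product is a g-polymatroid, and the intersection of the three projects onto $\operatorname{STAB}(H)$.

## 4 Intersections of Many Generalized Polymatroids

The obstruction in Section 3 lies in a single tangent cone. The next example has no local obstruction: near each of its points, it coincides with the intersection of two matroid polytopes.

**Theorem 4.1.** For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for infinitely many $n$. There is an independence system $\mathcal I$ on $n$ elements, and a packing-covering system describing $P=\operatorname{conv}\{\chi_I\mid I\in\mathcal I\}$, with these properties.

(a) The support of every optimal dual is laminar after deleting at most one set.

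(b) $\mathcal I$ is not the family of common independent sets of $2^{\gamma n}$ or fewer matroids.

(c) Take at most $2^{\gamma n}$ g-polymatroids in $\mathbb R^n$, each containing $P$. Then some 0/1 objective has a positive maximum over $P$, and attains at least $5/4-\varepsilon$ times that value on their intersection.

*Proof.* Fix an integer $r\ge\max\{5,1/\varepsilon\}$. For a positive integer $k$, put

$$q=8^r,\qquad h=2rk,\qquad w=(r-4)k.$$

A word in $[q]^h$ agrees in at least $2k$ positions with at most $2^hq^{h-2k}=q^h/4^h$ words. So we can greedily choose $m=4^h$ words, any two of which agree in fewer than $2k$ positions. Regard each word as a set of $h$ position-letter pairs. This gives sets $Z_1,\dots,Z_m\subseteq[h]\times[q]$ with $|Z_j|=h$ and $|Z_i\cap Z_j|<2k$ for $i\ne j$.

Let $W$ be a set of $w$ new elements, and put $E=W\cup([h]\times[q])$ and $F_j=W\cup Z_j$. With $n=|E|$ and $\gamma=1/(q+1)$, we have $\gamma n\le h$. Define $P$ by

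$$\mathbf 0\le x\le\mathbf 1,\qquad x(E)\le2h,\qquad x(F_j)\le h\quad(j=1,\dots,m), \tag{7}$$

and let $\mathcal I=\{I\subseteq E\mid\chi_I\in P\}$.

**Proposition 4.2.** At most two of the constraints $x(F_j)\le h$ are tight at any point of $P$.

*Proof.* Let $x\in P$, and let $i,j,l$ be distinct. Counting the elements that lie in more than one of the three sets gives

$$
\begin{aligned}
x(F_i)+x(F_j)+x(F_l)&\le x(E)+2|W|+|Z_i\cap Z_j|+|Z_i\cap Z_l|+|Z_j\cap Z_l|\\
&\le 2h+2w+6k=3h-2k. \qquad\square
\end{aligned}
$$

By complementary slackness, an optimal dual can use only singletons, the set $E$, and at most two of the sets $F_j$. This proves (a). It also shows that (7) is TDB, and hence totally dual integral. So $P$ is the convex hull of its 0/1 points.

The other two parts follow from one inequality.

**Proposition 4.3.** Let $b$ be submodular, with $b(S)\ge|S\cap I|$ for all $S\subseteq E$ and $I\in\mathcal I$. Then for $i\ne j$ and all $S,T\subseteq E$,

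$$b(S)+b(T)\ge|S\cap Z_i|+|T\cap Z_j|+|S\cap T\cap W|.$$

*Proof.* The set $Z_i\cup Z_j$ belongs to $\mathcal I$, because it avoids $W$ and has at most $2h$ elements. The set $W\cup(Z_i\cap Z_j)$ belongs to $\mathcal I$, because it has at most $w+2k\le h$ elements. Hence

$$
\begin{aligned}
b(S\cup T)&\ge|(S\cap Z_i)\cup(T\cap Z_j)|,\\
b(S\cap T)&\ge|(S\cap Z_i)\cap(T\cap Z_j)|+|S\cap T\cap W|.
\end{aligned}
$$

Add these inequalities and use submodularity. $\square$

For (b), suppose that $\mathcal I$ is the family of common independent sets of some matroids, and fix $e\in W$. Each set $Z_j\cup\{e\}$ violates (7), so it has rank at most $h$ in one of the matroids. Proposition 4.3 applies to the rank function of each matroid. It shows that for $i\ne j$, the ranks of $Z_i\cup\{e\}$ and $Z_j\cup\{e\}$ sum to at least $2h+1$. Thus each matroid serves at most one index, and there are at least $4^h>2^{\gamma n}$ matroids.

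For (c), consider the points

$$x^j=\chi_{Z_j}+\tfrac12\chi_W\qquad(j=1,\dots,m).$$

Let $Q(p,b)\supseteq P$ be a g-polymatroid, with $b$ submodular. Since $\mathbf 0\in P$, we have $p\le0$. So for each $x^j\notin Q(p,b)$ there is a set $S_j$ with

$$b(S_j)<|S_j\cap Z_j|+\tfrac12|S_j\cap W|.$$

If $S_i\cap W=S_j\cap W$ for two such indices, adding their inequalities contradicts Proposition 4.3. Therefore one g-polymatroid excludes at most $2^w$ of the points.

Since $2^{\gamma n}2^w<4^h$, some $x^j$ lies in all the given g-polymatroids. The maximum of $x(F_j)$ over $P$ is $h$, whereas

$$x^j(F_j)=h+\frac w2=\Big(\frac54-\frac1r\Big)h.$$

This completes the proof of Theorem 4.1. $\square$

## 5 The Complexity of Total Dual Laminarity

We return to a single laminar family. The input is a list of the finite bounds in (1). The NP-hardness proof in [7, Theorem 2.12] uses equations to make the dual choose disjoint sets. We keep that idea, and add inequalities through which the objective dictates some of the choices.

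**Theorem 5.1.** Deciding whether a packing-covering system is TDL is $\Pi_2^P$-complete. This holds even if every constraint has at most three variables, all bounds are $0$ or $1$, and the polyhedron is a face of the unit cube.

*Proof.* Membership in $\Pi_2^P$ is noted in [7, Section 8]. Briefly, each laminar family of simultaneously tight constraints certifies a cone of objectives. The system is TDL if and only if these cones cover all objectives with a finite optimum. The cones involved are generated by $0/\pm1$ vectors, so they are described by inequalities of polynomial encoding length. It therefore suffices to quantify over objectives of polynomial length.

For hardness, we use the $\Pi_2^P$-complete problem of deciding a sentence $\forall u\,\exists z\,\Phi(u,z)$ with $\Phi$ in conjunctive normal form [15]. We may assume that every variable occurs in $\Phi$.

We first limit the number of occurrences. If a variable $y$ occurs $r$ times, replace its occurrences by new existential variables $y_1,\dots,y_r$, and add clauses for the implications $y\to y_1\to\dots\to y_r\to y$. This preserves the truth of the sentence. Afterwards each literal of an original variable occurs once, and each literal of a new variable occurs once or twice.

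Call the clauses and the universal variables *owners*. A clause has one *option* for each of its literals, labelled by that literal. A universal variable $u$ has two options $u^+$ and $u^-$, labelled $u$ and $\neg u$. Each literal labels at most two options.

Create a *token* for every pair of options that have different owners and complementary labels. The ground set consists of the owners and the tokens. For an option $o$, let $S_o$ consist of its owner and the tokens of the pairs containing $o$. Then $|S_o|\le3$. For options of different owners, the two sets are never nested, and they intersect exactly when the labels are complementary.

The system is

$$
\begin{aligned}
x_t&=0&&\text{for each token } t,\\
x(S_o)&=0&&\text{for each option } o \text{ of a clause},\\
x(S_{u^+})\le1,\quad x(S_{u^-})&\ge0&&\text{for each universal variable } u.
\end{aligned}
$$

It fixes the token and clause coordinates at zero and lets each $x_u$ range over $[0,1]$. So it defines a face of the unit cube.

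For an objective $c$, the optimal duals are as follows.

- The multipliers of $S_{u^+}$ and $S_{u^-}$ are nonnegative, and their difference is $c_u$. The dual objective is the sum of the multipliers of the sets $S_{u^+}$. So optimality means that the two multipliers are $\max\{c_u,0\}$ and $\max\{-c_u,0\}$.
- The multipliers of the options of a clause $C$ are arbitrary real numbers with sum $c_C$.
- The multipliers of the token equations are determined by the others.

Suppose that the sentence is true, and let $c$ be given. Set $u$ true exactly when $c_u>0$, and extend this to a satisfying assignment. In each clause $C$, put the whole multiplier $c_C$ on one option with a true label. At most one option of each owner is then used, and all the used options have true labels, so their sets are disjoint. The rest of the support consists of singletons. Hence the system is TDL.

Conversely, suppose that the system is TDL, and fix values for the universal variables. Put $c_u=1$ if $u$ is true and $c_u=-1$ otherwise. Put $c_C=1$ for all clauses and $c_t=0$ for all tokens. A laminar optimal dual uses the true option of each universal variable and at least one option of each clause. Select one used option for each owner. By laminarity, no two selected labels are complementary. Making all of them true gives a satisfying assignment that extends the fixed values. $\square$

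## 6 Open Questions

Theorem 1.2 concerns exact representations. For a bipartite graph, the unit cube approximates the stable set polytope within a factor of two. Can projections of two g-polymatroids on polynomially many variables achieve a smaller constant for all bipartite graphs?

Two questions remain for TDB polytopes that are down-closed in the nonnegative orthant. Is each of them within a constant factor of an intersection of two polymatroids? By Theorem 4.1, the constant would be at least $5/4$. And is each of them a projection of the intersection of two g-polymatroids on polynomially many variables? The polytopes defined by (2) are not down-closed, and the method of Section 3 says nothing about those of Section 4.

Testing TDL takes polynomial time for full-dimensional polyhedra [7, Theorems 2.2 and 4.1, Corollary 4.11], while the reduction in Section 5 uses many equations. Is the problem polynomial for every fixed codimension?
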